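\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{mypro}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Phase Transitions of Sparse Recovery\\ in Frequency Agile Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency agile radar (FAR) recovers extended targets from few pulses by block or standard sparse recovery. Li, Huang, Xu, Liu and Eldar derived an upper bound on the phase transition for real Gaussian matrices, and found by simulation that it fits FAR. In this paper, we prove matching upper and lower bounds for the structured narrowband FAR matrix itself. Consider $N$ pulse slots, $M$ carriers and $K$ targets with random Doppler bins and phases, where $N^\gamma\le K\le N^{1-\gamma}$ and $M$ may grow with $N$. We show that block sparse recovery has its transition at $(1+o(1))MK(1+t)$ pulses, where $t$ is an explicit quantile determined by the average power spectrum of the targets. This confirms the Gaussian curve for a flat spectrum, while other spectra can need up to $M$ times as many pulses. We also confirm the Gaussian curve for standard sparse recovery, and locate the transition under nonuniform hopping, which can beat the Gaussian curve. Finally, we show that both Gaussian curves can fail for the wideband matrix.
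\end{abstract}

\section{Introduction}
Frequency agile radar (FAR) picks one of $M$ carriers at random for each of its $N$ pulses, and so obtains fine range resolution with a narrowband receiver. An extended target fills several range cells of one Doppler bin. A scene of $K$ such targets is thus block sparse, and can be reconstructed by $\ell_{2,1}$ or $\ell_1$ minimization. The basic design question is how many pulses this takes.

Sufficient conditions were obtained from coherence in \cite{huang,wang}. In particular, \cite{wang} proves block sparse recovery of $K=O(N/(M\log MN))$ random targets in the narrowband model. Li \emph{et al.} \cite{li} sought the exact transition. Following \cite{almt}, they bounded the statistical dimension of the $\ell_{2,1}$ descent cone \cite[Prop.~3]{li}, and obtained curves $N_b$ and $N_s$ for block and standard recovery. Their theorem is one-sided and concerns real Gaussian matrices. Its use for FAR rests on simulations.

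Gaussian thresholds are known to extend to matrices with independent entries \cite{blm,ot}, and \cite{dsl} proves universality of strongly convex regression for many structured matrices. The closest result we know is that of Chen \emph{et al.} \cite{chen}, who prove the Gaussian transition of $\ell_1$ minimization for partial Fourier and other matrices, with random supports and phases. They take the sparsity and the number of measurements proportional to the dimension, and do not treat block norms. Precise results for the group Lasso, such as \cite{owj,wlx,gmh}, assume Gaussian designs. It is also known that multichannel recovery and block diagonal measurements depend on how the signal is spread over the channels \cite{owj,wlx,er,park}. None of these results locates the transition of FAR for sparse scenes, $K\ll N$, which is the case emphasized in \cite{li}.

Our contributions are the following.
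\begin{itemize}
\item We prove both sides of the phase transition for the narrowband FAR matrix, with the exact constant, for block and standard recovery and for nonuniform hopping. For block recovery, $M$ may be of order $N/K$.
\item We determine when the curves of \cite{li} are right. Under uniform hopping, $N_s$ is correct for all the scenes we consider, whereas $N_b$ is only the best case. Nonuniform hopping can do better than $N_b$.
\item We show that the narrowband assumption cannot simply be dropped.
\end{itemize}
The results are asymptotic, and do not cover $K=N^{o(1)}$ or $K=N^{1-o(1)}$.

Section~\ref{s:model} gives the signal model, and Section~\ref{s:pre} recalls the recovery programs and the Gaussian curves. Section~\ref{s:main} states the main result, Section~\ref{s:far} derives the FAR curves from it, and Section~\ref{s:con} concludes. Proofs are in the appendices.

We write $j=\sqrt{-1}$, $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $e_q$ for a coordinate vector. The restriction of $h$ to $S$ is $h_S$, padded with zeros when needed. Limits are taken as $N\to\infty$, $a\sim b$ means $a/b\to1$, and $L:=\log(N/K)$.

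\section{FAR Signal Model}\label{s:model}
\subsection{Radar Model}
Let $x_q\in\C^M$ be the range profile in Doppler bin $q\in\{0,\dots,N-1\}$. If pulse $n\in\{0,\dots,N-1\}$ is sent at frequency $f_c+C_n\Delta f$, where $C_n\in\{0,\dots,M-1\}$, its noiseless echo is \cite{li}
\begin{equation}\label{e:echo}
y_n=\sum_{q=0}^{N-1}\sum_{p=0}^{M-1}x_q(p)\,e^{j2\pi pC_n/M+j2\pi q\epsilon_nn/N},\qquad \epsilon_n=1+C_n\Delta f/f_c.
\end{equation}
Except in Proposition~\ref{p:wide}, we use the narrowband model $\epsilon_n=1$, as does the analysis in \cite{wang}.

The targets have arbitrary deterministic profiles $\xi_1,\dots,\xi_K\in\C^M$. They occupy distinct uniformly random bins, forming a set $S$, and we label each target by its bin. Then $x_k=\theta_k\xi_k$ for $k\in S$, where the $\theta_k$ are independent and uniform on the unit circle. All other $x_q$ vanish.

The waveform is independent of the scene. In \emph{uniform hopping with $N_t$ pulses}, the scheme of \cite{li}, a uniformly random set of $N_t\le N$ slots is used, with independent uniform carriers. In \emph{hopping with rates $(m_c)$}, where $\sum_cm_c\le N$, each pulse is independently sent on carrier $c$ with probability $m_c/N$, and is skipped with the remaining probability.

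\subsection{Signal Model in Matrix Form}
Let $\Phi$ be the unitary matrix with entries $M^{-1/2}e^{j2\pi cp/M}$, and put $z_q=\Phi x_q$. For an array such as $z$, we write $z_q\in\C^M$ for the part in bin $q$ and $z^c\in\C^N$ for the part on carrier $c$. Then
\begin{equation}\label{e:mat}
y_n=\sqrt M\,a_n^Hz^{C_n},\qquad a_n(q):=e^{-j2\pi nq/N}.
\end{equation}
The FAR matrix is thus block diagonal, and its blocks consist of disjoint sets of rows of the Fourier matrix.

\section{Preliminaries on Compressed Sensing}\label{s:pre}
\subsection{Sparse Recovery}
Both recovery programs minimize
\[
f(z)=\sum_q\sum_{P\in\cP}\|Pz_q\|
\]
subject to the observations, where $\cP$ is a family of orthogonal projections with sum $I$. The choice $\cP=\{I\}$ gives $\|x\|_{2,1}$, that is, \emph{block} recovery. The choice $\cP=\{\Phi e_pe_p^H\Phi^H\}_p$ gives $\|x\|_1$, that is, \emph{standard} recovery. We consider only these two families.

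We assume that every $P\Phi\xi_k$ is nonzero. For standard recovery this says that each target fills all $M$ range cells, as in \cite{li}. Define
\[
s_k=\sum_{P\in\cP}\frac{P\Phi\xi_k}{\|P\Phi\xi_k\|},\qquad u_k=\theta_ks_k,\qquad \omega_c=\max_k|s_k(c)|^2 .
\]
The subgradients of $f$ at the true scene are the arrays $v$ with $v_k=u_k$ on $S$ and $\|Pv_q\|\le1$ for all $q\notin S$ and $P\in\cP$.

We say that recovery \emph{succeeds} if the scene is the unique minimizer with probability tending to one. It \emph{fails} if, with probability tending to one, the scene is not a minimizer.

\subsection{Phase Transitions under Gaussian Matrices}
Let $\chi_m$ be a chi variable with $m$ degrees of freedom. The curves proposed for FAR in \cite{li} are
\begin{align*}
N_b&=\tfrac12\inf_{\tau\ge0}\big\{K(2M+\tau^2)+(N-K)\E(\chi_{2M}-\tau)_+^2\big\},\\
N_s&=\tfrac M2\inf_{\tau\ge0}\big\{K(2+\tau^2)+(N-K)\E(\chi_{2}-\tau)_+^2\big\}.
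\end{align*}
Neither depends on the profiles.

\section{Phase Transitions under General Hopping}\label{s:main}
Fix $\gamma\in(0,1/2]$ and $A\ge2$. Throughout, we assume
\begin{equation}\label{e:ass}
N^\gamma\le K\le N^{1-\gamma},\qquad (1+\gamma)MK\le N,\qquad \sum_c\omega_c\le\log^AN .
\end{equation}
If $M$ is at most a power of $\log N$, the last condition holds for all profiles, with a suitable $A$. For block recovery it also holds for any $M$, provided that $M|s_k(c)|^2\le\log^AN$ for all $k$ and $c$.

\begin{mypro}[Main result]\label{p:main}
Consider hopping with rates $(1+\gamma)K\le m_c\le K\log^AN$. Let $g\in\C^M$ have independent circular Gaussian entries with variances
\[
\sigma_c^2=\frac{\sum_k|s_k(c)|^2}{m_c-K},
\]
and define $T$ by $\PP(\|Pg\|^2>T)=K/N$. This number is the same for all $P\in\cP$. Recovery succeeds if $\limsup T<1$, and fails if $\liminf T>1$.
\end{mypro}
\begin{proof}
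See Appendices~\ref{a:est} and~\ref{a:main}.
\end{proof}

The vector $g$ describes the least squares dual certificate in an empty bin. When $T<1$, far fewer than $K$ bins violate the dual constraints, and we show that these violations are harmless. When $T>1$, far more than $K$ bins do, and we show that no other certificate exists.

\section{Phase Transition in FAR}\label{s:far}
\subsection{Block Sparse Recovery}
For $\cP=\{I\}$, the numbers $w_c=K^{-1}\sum_k|s_k(c)|^2$ sum to one. They form the average normalized power spectrum of the targets. With independent unit-mean exponential variables $E_c$, define $Y_w$, $t(w)$ and $N_w$ by
\[
Y_w=\sum_cw_cE_c,\qquad \PP\big(Y_w>t(w)\big)=\frac KN,\qquad N_w=MK\big(1+t(w)\big).
\]

\begin{mypro}\label{p:block}
Fix $\varepsilon>0$. Under uniform hopping, block recovery succeeds if $N_t\ge(1+\varepsilon)N_w$, and fails if $N_t\le(1-\varepsilon)N_w$.
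\end{mypro}
\begin{proof}
See Appendix~\ref{a:rest}.
\end{proof}

We next compare $N_w$ with the Gaussian curves and approximate it by elementary functions. Let $\bar w=(1/M,\dots,1/M)$ and $w_{\max}=\max_cw_c$.

\begin{mypro}\label{p:app}
The following hold.
\begin{itemize}
\item[i)] $N_b\sim N_{\bar w}$ and $N_s\sim MK(1+L)$.
\item[ii)] $(1-o(1))N_b\le N_w\le(1+o(1))N_s$ for every $w$.
\item[iii)] $\max\{L/(L+1),\,w_{\max}L\}\le t(w)\le(1+\sqrt{w_{\max}L})^2$. Hence $N_w\sim2MK$ if $w_{\max}L\to0$, and $N_w\sim MKw_{\max}L$ if $w_{\max}L\to\infty$.
\end{itemize}
\end{mypro}
\begin{proof}
See Appendix~\ref{a:rest}.
\end{proof}

\subsection{Standard Sparse Recovery}
Here the spectrum plays no role.

\begin{mypro}\label{p:std}
Fix $\varepsilon>0$. Under uniform hopping, standard recovery succeeds if $N_t\ge(1+\varepsilon)N_s$, and fails if $N_t\le(1-\varepsilon)N_s$.
\end{mypro}
\begin{proof}
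See Appendix~\ref{a:rest}.
\end{proof}

\subsection{Discussion}
The scenes simulated in \cite{li} have entries of unit modulus with independent uniform phases. By Hoeffding's inequality, with probability tending to one they satisfy $M\omega_c\le\log^2N$ and $Mw_c=1+o(1)$ for all $c$. So $N_w\sim N_b$, which proves the predicted curve for these scenes in the narrowband model. If $M=\lfloor N^a\rfloor$ with $0<a<1$ and all $N$ pulses are used, the number of recoverable targets is $(1+o(1))N/(2M)$. This removes the logarithm from the bound of \cite{wang}, and the constant is exact.

For other scenes $N_b$ is too optimistic. For fixed $M$, Proposition~\ref{p:app} gives $N_w/N_b\sim Mw_{\max}$. If $M=4$ and every profile is $(2,1,1,1)$, then $25/7$ times the predicted number of pulses is needed. For the profile $(1,1,1,1)$, block recovery has no first-order advantage over standard recovery.

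On the other hand, a known spectrum can be exploited. Put $\varrho=\sum_c\sqrt{w_c}$, so that $\varrho^2\le M$.

\begin{mypro}\label{p:design}
Suppose that $M/\log N\to\infty$ and $Mw_{\max}=O(1)$. Fix $\varepsilon>0$ and let $m_c=(1+\varepsilon)K(1+\varrho\sqrt{w_c})$. If the expected number of pulses, $(1+\varepsilon)K(M+\varrho^2)$, is at most $N$, then block recovery succeeds.
\end{mypro}
\begin{proof}
See Appendix~\ref{a:rest}.
\end{proof}

For targets made of two equal adjacent scatterers, $\varrho^2\sim8M/\pi^2$. Then $1.82MK$ pulses suffice, whereas $N_b\sim2MK$.

Finally, we return to the general $\epsilon_n$ of \eqref{e:echo}.

\begin{mypro}\label{p:wide}
Suppose that for some carrier $c$, the number $N'=N/(1+c\Delta f/f_c)$ is an integer in $[N/2,N)$ and every $s_k(c)$ is nonzero. If $K^2(N-N')/N^2\to\infty$, then block and standard recovery from \eqref{e:echo} fail, whichever pulses are sent.
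\end{mypro}
\begin{proof}
See Appendix~\ref{a:rest}.
\end{proof}

For example, take $M=4$ and $\Delta f/f_c=0.02$ as in \cite{li}, let $51$ divide $N$, and let $K=\lfloor N^{2/3}\rfloor$. Then $N_b$ and $N_s$ are $o(N)$, yet all $N$ pulses do not suffice.

\section{Conclusion}\label{s:con}
We located the phase transitions of block and standard sparse recovery for the narrowband FAR matrix. The standard transition is the Gaussian one. The block transition depends on the spectrum of the targets and on the hopping rates. Doppler aliasing rules out the same statements for the wideband matrix on the full grid. The wideband transition on an unambiguous grid remains open.

\appendices
\section{Estimates for Partial Fourier Matrices}\label{a:est}
Put $\eta=N^{-\gamma}$ and $\mu=e^{-\sqrt{\log N}}$, so that $K/N\le\eta$ and $1/K\le\eta$. The letter $C$ denotes a constant and $\ell$ a fixed power of $\log N$; both may change at each occurrence. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\mu^{-C}Y$. For every fixed $a>0$, we have $\ell\mu^a\to0$ and $\mu^{-C}\eta^a\to0$.

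An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$. All estimates are uniform, so polynomially many such events may be intersected. We write $\av_n=N^{-1}\sum_{n=0}^{N-1}$, so that $\av_na_na_n^H=I$, and we take $N$ large.

\subsection{Random Sets of Rows and Columns}
\begin{lemma}\label{l:rip}
Let $\Omega$ be a uniformly random set of $m$ pulses, $K\le m\le\ell K$. W.o.p., all $h\in\C^N$ satisfy
\[
\sum_{n\in\Omega}|a_n^Hh|^2\le\ell\big(K\|h\|^2+\|h\|_1^2\big),\qquad
K\|h\|^2\le\ell\Big(\sum_{n\in\Omega}|a_n^Hh|^2+\|h\|_1^2\Big).
\]
\end{lemma}
\begin{proof}
Let $B$ have $m$ independent uniformly chosen rows $a_n^H/\sqrt m$. By \cite[Thm.~12.31]{fr}, if $m\ge Cs\log^4N$, then with probability at least $1-N^{-\log^3N}$ all $s$-sparse unit vectors satisfy $1/2\le\|Bh\|^2\le3/2$. Take $s=\lfloor m/\log^5N\rfloor$. Split any $h$ into groups of $s$ entries in decreasing order of modulus. The norms of all groups but the first sum to at most $\|h\|_1/\sqrt s$, so
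\[
\|h\|/2-3\|h\|_1/\sqrt s\le\|Bh\|\le2\|h\|+2\|h\|_1/\sqrt s .
\]
Realize $\Omega$ as the first $m$ distinct values of an i.i.d.\ uniform sequence. W.o.p., $\Omega$ appears within the first $2m$ terms, and no value occurs more than $\log N$ times among the first $m$. Apply the upper bound with $2m$ rows and the lower bound with $m$ rows.
\end{proof}

\begin{lemma}\label{l:supp}
W.o.p., $S$ has the following properties. Let $J\supseteq S$ with $|J\setminus S|\le2$, and put $b_n=(a_n)_J$. For all $h\in\C^N$, unit $y\in\C^J$, $\rho\in[0,1]^N$ and $B\in\C^{J\times J}$:
\begin{itemize}
\item[a)] $\|h_S\|^2\le\ell\big(\eta\|h\|^2+(\av_n|a_n^Hh|)^2\big)$;
\item[b)] $\av_n\rho_n|b_n^Hy|^2\le\ell(\eta+\av_n\rho_n)$;
\item[c)] $\av_n(|b_n^Hy|^2-\ell)_+\le\ell\eta$ and $\av_n|b_n^Hy|^4\le\ell\eta K$;
\item[d)] $\av_n|b_n^HBb_n-\tr B|^2\le\ell\eta K^2\|B\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
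Since $a_n(q)=a_q(n)$, Lemma~\ref{l:rip} applies to $S$. It gives, for all $\varphi\in\C^N$,
\[
\|\av_n\varphi_nb_n\|^2\le\ell\big(\eta\av_n|\varphi_n|^2+(\av_n|\varphi_n|)^2\big),
\]
where each coordinate of $J\setminus S$ adds at most $(\av_n|\varphi_n|)^2$. Taking $\varphi_n=a_n^Hh$ proves a).

Let $Y$ be the left side of b), and take $\varphi_n=\rho_nb_n^Hy$. Then $Y=y^H\av_n\varphi_nb_n$, $\av_n|\varphi_n|^2\le Y$ and $(\av_n|\varphi_n|)^2\le Y\av_n\rho_n$. This proves b).

With the $\ell$ of b), let $\rho_n$ indicate that $|b_n^Hy|^2>2\ell$. Then $\ell\av_n\rho_n\le Y/2$, so $Y\le2\ell\eta$. Now c) follows from $\av_n|b_n^Hy|^2=1$, $|b_n^Hy|^2\le K+2$ and $\eta K\ge1$.

By Parseval and Cauchy--Schwarz, the left side of d) is at most $\|B\|_F^2\max_{i\ne0}|J\cap(J+i)|$, with addition modulo $N$. W.o.p., $S$ can be coupled inside a Bernoulli set of density $2K/N$. For fixed $i\ne0$, the pairs $\{q,q+i\}$ split into three matchings. In each, the number of pairs inside the Bernoulli set is binomial with mean at most $4\eta K$. By Chernoff's bound the maximum is at most $\ell\eta K$ w.o.p.
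\end{proof}

In the rest of this appendix and in Appendix~\ref{a:main}, we condition on such an $S$.

\subsection{The Resolvent}
The mean below is computed by the usual leave-one-out method for sample covariance matrices \cite{bz}. For the fluctuations we use the following consequence of \cite[Thm.~2]{bblm}. Let $X$ be a function of independent variables, let $X_n'$ be its value after resampling the $n$-th one, and let $\E'$ average over the resampling. Then, for $p\ge2$,
\begin{equation}\label{e:bblm}
\E|X-\E X|^p\le C_p\E V^{p/2},\qquad V=\sum_n\E'|X-X_n'|^2 .
\end{equation}

\begin{lemma}\label{l:res}
Let $U$ be a fixed set of at most $\ell K$ pulses. Let $\Omega$ contain each $n\notin U$ independently with probability $m/N$, where $(1+\gamma/2)K\le m\le\ell K$. Take $J$ and $b_n$ as in Lemma~\ref{l:supp}, and put $\beta_n=b_n/\sqrt K$. For a diagonal $D\succeq\mu I$, let $G=(D+\sum_{n\in\Omega}\beta_n\beta_n^H)^{-1}$, and let $\zeta>0$ solve
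\begin{equation}\label{e:zeta}
\zeta+\frac1K\sum_{k\in S}\frac{\zeta}{D_{kk}+\zeta}=\frac mK .
\end{equation}
For each $q\in J$ and each fixed unit vector $y$, w.o.p.
\[
\big|e_q^H\big(G-(D+\zeta I)^{-1}\big)y\big|\le\eta^{1/3},\qquad \max_n|e_q^HG\beta_n|\le\eta^{1/3}.
\]
\end{lemma}
\begin{proof}
Note that $\|G\|\prec1$ and $\|\beta_n\|^2\le2$. Let $G_-$ and $G_+$ be $G$ with $n$ excluded from and included in $\Omega$. Then
\begin{equation}\label{e:sm}
G_+\beta_n=\frac{G_-\beta_n}{1+\beta_n^HG_-\beta_n},\qquad G_--G_+=G_+\beta_n\beta_n^HG_- .
\end{equation}
Independence gives, for any function $\varphi$,
\begin{equation}\label{e:palm}
\E\sum_{n\in\Omega}\varphi(n,\Omega\setminus\{n\})=\frac m{N-m}\,\E\sum_{n\notin\Omega\cup U}\varphi(n,\Omega).
\end{equation}

\emph{1) The mean.} Applying \eqref{e:sm} and \eqref{e:palm} to $I=DG+\sum_\Omega\beta_n\beta_n^HG$ yields
\[
I=D\,\E G+\frac{m/K}{1-m/N}\,\E\big[\av_n(\rho_nb_nb_n^H)\,G\big],\qquad \rho_n=\frac{1\{n\notin\Omega\cup U\}}{1+\beta_n^HG\beta_n}.
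\]
Let $\tau=K^{-1}\tr G$. By Lemma~\ref{l:supp}d), $\av_n|\rho_n-(1+\tau)^{-1}|\prec\sqrt\eta+|\Omega|/N$. By Lemma~\ref{l:supp}b), the same bound holds for $\|\av_n\rho_nb_nb_n^H-(1+\tau)^{-1}I\|$. One pulse changes $\tau$ by $O_\prec(1/K)$, so \eqref{e:bblm} gives $\operatorname{Var}\tau\prec m/K^2\prec\eta$. Thus, with $\tilde\zeta=m/(K(1+\E\tau))$,
\[
\|\E G-(D+\tilde\zeta I)^{-1}\|\prec\sqrt\eta .
\]
Taking traces shows that $\tilde\zeta$ satisfies \eqref{e:zeta} up to $O_\prec(\sqrt\eta)$. The left side of \eqref{e:zeta} has derivative at least $1$. Hence the last display also holds with $\zeta$ in place of $\tilde\zeta$.

\emph{2) Fluctuations.} Put $t_n=|e_q^HG\beta_n|$, and let $V(y)$ be the quantity in \eqref{e:bblm} for $X=e_q^HGy$, where $\|y\|^2\le2$. By \eqref{e:sm}, adding or removing $n$ changes $X$ by $O_\prec(t_n|\beta_n^HGy|)$. By Cauchy--Schwarz and Lemma~\ref{l:supp}c), $m\av_nt_n^2|\beta_n^HGy|^2\prec\eta$, which bounds the contribution of the pulses outside $\Omega$. Therefore
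\begin{equation}\label{e:V}
V(y)\prec\eta+\sum_{n\in\Omega}t_n^2|\beta_n^HGy|^2,\qquad \sum_{n\in\Omega}|\beta_n^HGy|^2\le y^HGy\prec1 .
\end{equation}
In particular, $\sum_\Omega t_n^2\prec1$.

Apply Lemma~\ref{l:supp}c) in the direction of $G\beta_n$. We get $|\beta_n^HG\beta_i|^2=O_\prec(1/K)+B_{ni}$, with $0\le B_{ni}\le|\beta_n^HG\beta_i|^2$ and $\av_iB_{ni}\prec\eta/K$. Since $\sum_{n\in\Omega}B_{ni}\prec1$, H\"older's inequality gives, for fixed $p\ge2$,
\[
V(\beta_i)^{p/2}\prec\eta^{p/2}+\sum_{n\in\Omega}t_n^pB_{ni}.
\]
Let $a=\av_n\E t_n^p$. Removing $n$ from $\Omega$ can only increase $t_n$, by \eqref{e:sm}, so \eqref{e:palm} gives $\E\sum_\Omega t_n^p\le2ma$. Step 1 gives $|e_q^H(\E G)\beta_i|\prec\sqrt\eta$. Averaging \eqref{e:bblm} over $i$, we obtain
\[
a\prec\eta^{p/2}+\eta a,\qquad\text{and hence}\qquad a\prec\eta^{p/2}.
\]
Since $p$ is arbitrary, Markov's inequality gives $\max_nt_n\le\eta^{2/5}$ w.o.p. By \eqref{e:V}, $V(y)\prec\eta^{4/5}$ w.o.p., and $V(y)\prec1$ always. One more use of \eqref{e:bblm} and Markov's inequality finishes the proof.
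\end{proof}

From now on, $b_n=(a_n)_S$. For $q\notin S$ define
\begin{equation}\label{e:reg}
R=\Big(\mu KI+\sum_{n\in\Omega}b_nb_n^H\Big)^{-1},\qquad r_q=R\sum_{n\in\Omega}b_n\overline{a_n(q)},\qquad d_n(q)=a_n(q)-r_q^Hb_n .
\end{equation}

\begin{lemma}\label{l:reg}
Let $\Omega$ be as in Lemma~\ref{l:res}. Fix a unit vector $y\in\C^S$ and a diagonal matrix $0\preceq W\preceq I$. W.o.p., for all $k\in S$, all $q,q'\notin S$ and all $n$,
\begin{gather*}
KR_{kk}\le C,\qquad \|r_q\|\le C,\qquad |y^Hr_q|\prec\eta^{1/3},\qquad |d_n(q)|\prec\eta^{1/3}\sqrt K,\\
r_q^HWr_{q'}=1\{q=q'\}\,(1+O(\mu))\frac{\tr W}{m-K}+O_\prec(\eta^{1/6}).
\end{gather*}
\end{lemma}
\begin{proof}
By \eqref{e:zeta}, $\gamma/2\le\zeta\le\ell$. Use Lemma~\ref{l:res} with $D=\mu I$. For $J=S$ we have $G=KR$, which gives the first bound. For $J=S\cup\{q\}$ we have $Ge_q=G_{qq}(e_q-r_q)$ and $G_{qq}\ge1/\ell$, which gives the third and fourth.

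Next let $Q=\{q,q'\}$, $J=S\cup Q$ and $D=\mu I+sW$, with $W$ padded by zeros. Put $H=K^{-1}\sum_\Omega a_na_n^H$. The Schur complement formula gives
\[
Y(s):=(G_{QQ})^{-1}=\mu I+H_{QQ}-H_{QS}(\mu I+sW+H_{SS})^{-1}H_{SQ}.
\]
Thus $Y'(0)_{qq'}=r_q^HWr_{q'}$, and w.o.p.\ $\|Y''(s)\|\le2\mu^{-2}\|H_{QQ}\|\prec1$ for all $s\ge0$. By Lemma~\ref{l:res}, w.o.p.\ $Y(s)=(\mu+\zeta(s))I+O_\prec(\eta^{1/3})$ at $s=0$ and at $s=\eta^{1/6}$. Implicit differentiation of \eqref{e:zeta} gives $|\zeta''(s)|\le C$. A difference quotient therefore yields $Y'(0)=\zeta'(0)I+O_\prec(\eta^{1/6})$. Finally, $\zeta(0)=m/K-1+O(\mu)$, so
\[
\zeta'(0)=\frac{\tr W}{K}\cdot\frac{\zeta(0)}{(\mu+\zeta(0))^2+\mu}=(1+O(\mu))\frac{\tr W}{m-K}.
\]
The case $W=I$ gives $\|r_q\|\le C$.
\end{proof}

\subsection{The Null Space}
The next proof uses Mendelson's small-ball method \cite{men}.

\begin{lemma}\label{l:null}
Let $\Omega$ contain each pulse independently with probability $m/N$, where $(1+3\gamma/4)K\le m\le\ell K$. W.o.p., every $h\in\C^N$ with $a_n^Hh=0$ for all $n\in\Omega$ satisfies $\sqrt K\|h\|\le\ell\|h_{S^c}\|_1$.
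\end{lemma}
\begin{proof}
Suppose that such an $h$ has $\|h\|=1$ and $\|h_{S^c}\|_1\le\kappa\sqrt K$. On $\Omega$ we have $a_n^Hh_{S^c}=-a_n^Hh_S$, so Lemma~\ref{l:rip} gives $\|h_{S^c}\|^2\le\ell(\|h_S\|^2+\kappa^2)$. By Lemma~\ref{l:supp}a),
\[
1\le\ell\big(\eta+\kappa^2+(\av_n|a_n^Hh|)^2\big).
\]
Hence there is $\nu=1/\ell$ such that $\av_n|a_n^Hh|\ge4\nu$ whenever $\kappa\le\nu$. Fix $\kappa=\nu/\log^2N$, and put $\vartheta(t)=\min(|t|,1/\nu)\ge|t|-\nu t^2$. After replacing $h$ by $jh$ if necessary,
\begin{equation}\label{e:sb}
\av_n\vartheta(\Re\,a_n^Hh)\ge\nu .
\end{equation}

The set $\Omega$ can be coupled to contain two independent Bernoulli sets with mean sizes $(1+\gamma/2)K$ and $\gamma K/4$. Call the first one $\Omega^0$. W.o.p., the second can be coupled to contain $m_1=\lfloor\gamma K/8\rfloor$ i.i.d.\ uniform pulses $n_i$. Condition on an $\Omega^0$ satisfying Lemma~\ref{l:reg}, and form \eqref{e:reg} from it. Let $\mathcal H$ consist of the unit vectors $h$ with $\|h_{S^c}\|_1\le\kappa\sqrt K$ and $a_n^Hh=0$ on $\Omega^0$. For these, the identity $R\sum_{\Omega^0}b_na_n^Hh=0$ reads
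\[
h=\mu KRh_S+\sum_{q\notin S}h(q)(e_q-r_q).
\]

Let $Z=\sum_i\pm a_{n_i}$ with independent random signs. Then $\E\|\mu KRZ_S\|^2\le m_1\mu K\tr R\le C\mu K^2$. The summands of $Z^H(e_q-r_q)$ have variance at most $C$ and modulus at most $C\sqrt K$. Bernstein's inequality gives $\E\max_q|Z^H(e_q-r_q)|\le C\sqrt K\log N$. By symmetrization and contraction,
\[
\E\sup_{h\in\mathcal H}\Big|\frac1{m_1}\sum_i\vartheta(\Re\,a_{n_i}^Hh)-\av_n\vartheta(\Re\,a_n^Hh)\Big|
\le\frac4{m_1}\E\sup_{h\in\mathcal H}|Z^Hh|\le C(\sqrt\mu+\kappa\log N)=o(\nu).
\]
By the bounded differences inequality, the supremum is below $\nu/2$ except with probability $e^{-m_1\nu^4/C}$. Then no $h\in\mathcal H$ can satisfy both \eqref{e:sb} and $a_{n_i}^Hh=0$ for all $i$.
\end{proof}

\section{Proof of Proposition~\ref{p:main}}\label{a:main}
A nonzero nonnegative combination $Y$ of independent exponential variables has a log-concave density. So $-\log\PP(Y>x)$ is convex in $x$ and vanishes at $0$. If $\PP(Y>t)=e^{-L}$, it follows that
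\begin{equation}\label{e:tail}
\PP(Y>at)\le e^{-aL}\quad(a\ge1),\qquad \PP(Y>at)\ge e^{-aL}\quad(0\le a\le1).
\end{equation}
This applies to $Y_w$ and to $\|Pg\|^2$. Note also that $|\cP|=\|s_k\|^2\le\sum_c\omega_c\le\ell$.

\subsection{The Dual Candidate}
We use a regularized form of the least squares certificate of \cite{crt}. Mark each transmitted pulse as \emph{spare}, independently, with probability $\mu^3$. Let $\Omega_c'$ be the spare pulses on carrier $c$, and $\Omega_c$ the remaining ones. Call $\mathcal X=(\Omega_c)_c$ the configuration, and call a pulse \emph{idle} if it lies in no $\Omega_c$. The marking ensures that a pulse is idle with probability at least $\mu^3$, even when all pulses are sent.

Form $R^c$, $r_q^c$ and $d_n^c$ from $\Omega_c$ by \eqref{e:reg}. Put $\lambda_n=b_n^HR^cu^c$ for $n\in\Omega_c$, put $\lambda_n=0$ for spare pulses, and let $v^c=\sum_{n\in\Omega_c}\lambda_na_n$. Then $v$ lies in the row space of \eqref{e:mat}, and
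\begin{equation}\label{e:v}
v_S^c=u^c-\mu KR^cu^c,\qquad v^c(q)=(r_q^c)^Hu^c\quad(q\notin S).
\end{equation}
Let $\cG$ be the event, determined by $\mathcal X$ and $\theta$, that for all $c$, all $n$ and all $q\notin S$,
\begin{equation}\label{e:good}
\|r_q^c\|\le C,\qquad |d_n^c(q)|\prec\eta^{1/3}\sqrt K,\qquad |b_n^HR^cu^c|\le\frac\ell\mu\sqrt{\frac{\omega_c}K},\qquad \|v_q\|\le\ell .
\end{equation}
With suitable fixed constants, $\cG$ holds w.o.p. This follows from Lemma~\ref{l:reg}, the bound $\|R^cb_n\|\le1/(\mu\sqrt K)$, and Hoeffding's inequality in $\theta$.

For fixed $x>0$ and $P\in\cP$, define a smooth indicator of $\|Py\|^2\ge x$ on $\C^M$ by
\[
\psi(y)=\Big[1+\exp\Big(-\log^2N\,\big(\sqrt{1+\|Py\|^2}-\sqrt{1+x}\,\big)\Big)\Big]^{-1}.
\]
Its derivatives of orders one to three have norm at most $\ell\psi$. In particular, $\psi(y+y')\le e^{\ell\|y'\|}\psi(y)$. Also $\psi\ge1/2$ where $\|Py\|^2\ge x$, and $\psi\le N^{-3}$ where $\|Py\|^2\le x-\delta$, for any fixed $\delta>0$.

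\begin{lemma}\label{l:gauss}
W.o.p., $\mathcal X$ is such that, uniformly over distinct $q,q'\notin S$,
\[
\E_\theta\psi(v_q)\sim\E\psi(g),\qquad \E_\theta\,\psi(v_q)\psi(v_{q'})\sim(\E\psi(g))^2 .
\]
\end{lemma}
\begin{proof}
We prove the second claim; the first is the same argument with one factor. Let $\Psi(y,y')=\psi(y)\psi(y')$. By \eqref{e:v}, $(v_q,v_{q'})=\sum_k\theta_kX_k$, with vectors $X_k$ determined by $\mathcal X$. Lemma~\ref{l:reg} and \eqref{e:ass} give $\|X_k\|\prec\eta^{1/3}$ and $\sum_k\|X_k\|^2\le\ell$.

Following Lindeberg, replace the $\theta_k$ one at a time by standard circular Gaussians, which have the same first and second moments. By Taylor's formula and the derivative bounds, step $k$ multiplies $\E\Psi$ by $1+O(\ell\|X_k\|^3)$. The product of these factors tends to one.

It remains to compare covariances. The covariance of $v_q(c)$ and $v_{q'}(c')$ is $(r_q^c)^HW_{cc'}r_{q'}^{c'}$, also when $q=q'$. Here $W_{cc'}=\diag_k(s_k(c)\overline{s_k(c')})$ has norm at most $\sqrt{\omega_c\omega_{c'}}$.
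\begin{itemize}
\item If $c=c'$, Lemma~\ref{l:reg} gives the value $1\{q=q'\}(1+O(\mu))\sigma_c^2+O_\prec(\eta^{1/6}\omega_c)$.
\item If $c\ne c'$, condition on $\Omega_{c'}$. Lemma~\ref{l:reg} applies to $\Omega_c$ with $U=\Omega_{c'}$ and with $y$ parallel to $W_{cc'}r_{q'}^{c'}$. It gives $O_\prec(\eta^{1/3}\sqrt{\omega_c\omega_{c'}})$.
\end{itemize}
Let $\Delta$ be the covariance of $(v_q,v_{q'})$ minus that of two independent copies of $g$. We have $\sigma_c^2\le\omega_c/\gamma$ and $\sum_c\omega_c\le\ell$. So $\|\Delta\|\le\|\Delta\|_F\le\ell\mu$, and the two diagonal blocks $\Delta_i$ satisfy $|\tr\Delta_i|\le\ell\mu$. As $P$ is the identity or has rank one, $|\tr P\Delta_i|\le\ell\mu$.

Interpolate linearly between the two covariances. The derivative of $\E\Psi$ is $\E\tr(\Delta\,\partial\bar\partial\Psi)$. The complex Hessian $\partial\bar\partial\Psi$ equals $\diag(\alpha P,\alpha'P)$ plus a matrix of rank at most two. The norm of that matrix, $|\alpha|$ and $|\alpha'|$ are all at most $\ell\Psi$. Hence $\log\E\Psi$ changes by at most $\ell\mu=o(1)$.
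\end{proof}

\subsection{Success}
We argue with an inexact certificate, in the manner of \cite{gross}. Fix $\delta\in(0,1/8]$ with $T\le1-4\delta$, and take $x=1-\delta$. By \eqref{e:tail}, $\E\psi(g)\le e^{-(1+2\delta)L}+N^{-3}$. By Lemma~\ref{l:gauss}, the number of pairs $(q,P)$ with $q\notin S$ and $\|Pv_q\|^2\ge1-\delta$ has $\theta$-expectation at most $\ell K\eta^{2\delta}$. On the support, \eqref{e:v} and Lemma~\ref{l:reg} give
\[
\E_\theta\|v_S-u\|^2\le\mu K\sum_c\omega_c\tr R^c\le\ell\mu K .
\]
Obtain $v'$ from $v$ by deleting those components $Pv_q$ and setting $v_S'=u$. By \eqref{e:good} and Markov's inequality, $\|v-v'\|^2\le\sqrt\mu K$ with probability tending to one.

Let $h\ne0$ lie in the null space of \eqref{e:mat}. Lemma~\ref{l:null} and Minkowski's inequality give
\[
\sqrt K\|h\|\le\ell\Big(\sum_c\Big(\sum_{q\notin S}|h_q(c)|\Big)^2\Big)^{1/2}\le\ell\sum_{q\notin S}\|h_q\|\le\ell f(h_{S^c}).
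\]
Since $\langle v,h\rangle=0$,
\begin{align*}
f(z+h)-f(z)&\ge\Re\langle u,h_S\rangle+f(h_{S^c})\\
&\ge(1-\sqrt{1-\delta})f(h_{S^c})-\|v-v'\|\|h\|\ge(\delta/2-\ell\mu^{1/4})f(h_{S^c})>0 .
\end{align*}
Thus $z$ is the unique minimizer.

\subsection{Failure}
Fix $\delta\in(0,1/8]$ with $T\ge1+4\delta$, fix $P\in\cP$, and take $x=1+2\delta$. Put $\Lambda=\sum_{q\notin S}\psi(v_q)$ and $\bar\Lambda=N\E\psi(g)$. Since $x\le(1-\delta)T$, \eqref{e:tail} gives
\begin{equation}\label{e:many}
\bar\Lambda\ge K\eta^{-\delta}/2 .
\end{equation}
By Lemma~\ref{l:gauss}, $\psi^2\le\psi$ and Chebyshev's inequality, $\Lambda/\bar\Lambda\to1$ in probability.

Let $F_q=\psi(v_q)Pv_q$ for $q\notin S$, and $F_q=0$ on $S$. Denote the Wirtinger derivatives of $F_q(c)$ with respect to $v_q(c)$ and $\overline{v_q(c)}$ by $\kappa_q^c$ and $\tilde\kappa_q^c$. Writing $\psi(y)=\psi_0(\|Py\|^2)$, we have
\[
\kappa_q^c=\psi(v_q)P_{cc}+\psi_0'(\|Pv_q\|^2)\,|(Pv_q)(c)|^2\ge0 .
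\]
Where $\|v_q\|\le\ell$, the map $v_q\mapsto F_q$ and its first two derivatives are bounded by $\ell\psi(v_q)$. So $\alpha_c:=\sum_{q\notin S}\kappa_q^c$ lies in $[0,\ell\Lambda]$ on $\cG$. For $n\in\Omega_c\cup\Omega_c'$ put $\mathcal E_n=a_n^HF^c-\alpha_c\lambda_n$.

\begin{lemma}\label{l:err}
With probability tending to one, $\sum_n|\mathcal E_n|^2\le\eta^{\delta/2}\bar\Lambda^2$.
\end{lemma}
\begin{proof}
\emph{1) Adding one pulse.} Suppose that $\cG'=\cG\cap\{\Lambda\le4\bar\Lambda\}$ holds, and add an idle pulse $n$ to $\Omega_c$. New quantities carry a $+$. By the Sherman--Morrison formula only $v^c$ changes, and
\[
\lambda_n^+=\frac{b_n^HR^cu^c}{1+b_n^HR^cb_n},\qquad v^{c+}(q)=v^c(q)+\lambda_n^+d_n^c(q)\quad(q\notin S).
\]
By \eqref{e:good}, $|\lambda_n^+|^2\prec\omega_c/K$ and each $v_q$ moves by $O_\prec(\eta^{1/3})$. Hence $\alpha_c^+=\alpha_c+O_\prec(\eta^{1/3}\Lambda)$. Expand $F^+$ to first order, and use $\overline{a_n(q)}d_n^c(q)=1-\overline{a_n(q)}(r_q^c)^Hb_n$. The term $\alpha_c\lambda_n^+$ cancels, leaving
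\[
|\mathcal E_n^+|\prec|a_n^HF^c|+\sqrt{\omega_c/K}\,\big(|I_1|+|I_2|+\eta^{1/3}I_3\big)=:B_{nc},
\]
where, with sums over $q\notin S$,
\[
I_1=\sum_q\kappa_q^c\,\overline{a_n(q)}\,(r_q^c)^Hb_n,\qquad
I_2=\sum_q\tilde\kappa_q^c\,\overline{a_n(q)d_n^c(q)},\qquad
I_3=\sum_q\psi(v_q)(1+|d_n^c(q)|).
\]

These sums are defined for every $n$. Write $(r_q^c)^Hb_n$ as a sum over $k\in S$, and apply Cauchy--Schwarz in $k$ and Parseval in $n$. This gives
\[
\av_n|I_1|^2\le K\sum_q|\kappa_q^c|^2\|r_q^c\|^2\le\ell K\Lambda .
\]
The same bound holds for $I_2$. Its extra term $\sum_q\tilde\kappa_q^c\overline{a_n(q)}^{\,2}$ has mean square at most $2\sum_q|\tilde\kappa_q^c|^2$, because $q\mapsto2q$ is at most two-to-one modulo $N$. Next, $\av_n|d_n^c(q)|^2=1+\|r_q^c\|^2$ gives $\av_nI_3^2\le C\Lambda^2$. Finally, $\sum_c\av_n|a_n^HF^c|^2=\|F\|^2\le\ell\Lambda$. By \eqref{e:many}, on $\cG'$ we thus have
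\begin{equation}\label{e:B}
K\sum_c\av_nB_{nc}^2\prec K\bar\Lambda+\eta^{2/3}\bar\Lambda^2\prec\eta^\delta\bar\Lambda^2 .
\end{equation}

\emph{2) Summing over pulses.} Let $\pi_c$ be the probability that a pulse lies in $\Omega_c$, divided by the probability that it is idle. Then $\pi_c\prec K/N$. Write $\mathcal X-n$ for the configuration with $n$ made idle. For fixed $\theta$ and any $\varphi\ge0$, independence of the pulses gives
\begin{equation}\label{e:palm2}
\E\sum_{n\in\Omega_c}\varphi(n,\mathcal X-n)=\pi_c\,\E\sum_{n\text{ idle}}\varphi(n,\mathcal X).
\end{equation}
Sum $|\mathcal E_n|^2$ over those $n\in\bigcup_c\Omega_c$ for which $\mathcal X-n$ satisfies $\cG'$. By \eqref{e:B} and \eqref{e:palm2}, this sum has expectation $O_\prec(\eta^\delta\bar\Lambda^2)$.

With probability tending to one, the sum omits no pulse. Indeed, \eqref{e:palm2} shows that w.o.p.\ every $\mathcal X-n$ satisfies $\cG$. Adding $n$ back then moves each $v_q$ by $O_\prec(\eta^{1/3})$, so $\Lambda(\mathcal X-n)\le2\Lambda(\mathcal X)$. The latter is at most $4\bar\Lambda$ with probability tending to one.

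Given $\mathcal X$ and $\theta$, an idle pulse lies in $\Omega_c'$ with probability at most $m_c/N$, and then $|\mathcal E_n|=|a_n^HF^c|\le B_{nc}$. So on $\cG'$ the spare pulses also contribute $O_\prec(\eta^\delta\bar\Lambda^2)$ in expectation. Markov's inequality proves the lemma.
\end{proof}

With probability tending to one, $\cG$ and Lemma~\ref{l:err} hold, $\bar\Lambda/2\le\Lambda\le2\bar\Lambda$, and $|\Omega_c'|\le\ell\mu^3K$ for all $c$. Suppose that $z$ is then a minimizer. Some subgradient $\hat v$ must lie in the row space, say $\hat v^c=\sum_{n\in\Omega_c\cup\Omega_c'}\hat\lambda_na_n$. Since $\|P\hat v_q\|\le1$, and $\psi\le N^{-3}$ where $\|Pv_q\|^2\le1+\delta$,
\begin{equation}\label{e:low}
\Re\langle F,v-\hat v\rangle\ge\sum_{q\notin S}\psi(v_q)\|Pv_q\|(\|Pv_q\|-1)\ge\delta\Lambda/3-o(1).
\end{equation}

We now bound the same quantity from above. By Parseval, $\|\hat\lambda\|^2=\|\hat v\|^2/N\le\ell$. Also $\|\lambda\|^2\le\sum_c(u^c)^HR^cu^c\prec1$. Lemma~\ref{l:err} therefore gives
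\[
\langle F,v-\hat v\rangle=\sum_c\alpha_c\sum_{n\in\Omega_c}\overline{\lambda_n}(\lambda_n-\hat\lambda_n)+o(\bar\Lambda).
\]
By \eqref{e:v} and $\hat v_S=u$, the inner sum equals
\[
(R^cu^c)^H\sum_{n\in\Omega_c}b_n(\lambda_n-\hat\lambda_n)=-\mu K\|R^cu^c\|^2+\sum_{n\in\Omega_c'}\hat\lambda_n(R^cu^c)^Hb_n .
\]
The first term is nonpositive, and $\alpha_c\ge0$. For the second, \eqref{e:good} gives $\sum_c\sum_{n\in\Omega_c'}|b_n^HR^cu^c|^2\le\ell\mu$. Hence $\Re\langle F,v-\hat v\rangle\le\ell\sqrt\mu\Lambda+o(\bar\Lambda)=o(\bar\Lambda)$. This contradicts \eqref{e:low}, and Proposition~\ref{p:main} is proved.

\section{Proofs of Propositions~\ref{p:block}--\ref{p:wide}}\label{a:rest}
\subsection{Proof of Proposition~\ref{p:app}}
We use the superquantile $\tilde t(w)=\min_x\{x+e^L\E(Y_w-x)_+\}$ of \cite{ru}. Differentiation shows that the minimum is attained at $t=t(w)$. By \eqref{e:tail},
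\begin{equation}\label{e:sq}
e^L\E(Y_w-t)_+\le t/L,\qquad\text{so}\qquad t\le\tilde t(w)\le(1+1/L)t .
\end{equation}

iii) We have $\tilde t(w)\ge\E Y_w=1$, so $t\ge L/(L+1)$. Keeping only the term of $Y_w$ with the largest weight gives $t\ge w_{\max}L$. Gaussian concentration gives $\PP(\sqrt{Y_w}>1+a)\le e^{-a^2/w_{\max}}$, and hence the upper bound.

i) Let $Y=Y_{\bar w}$ and $t=t(\bar w)$. As $\chi_{2M}^2$ has the law of $2MY$,
\[
\frac{N_b}{MK}=1+\inf_{x\ge0}\big\{x+(e^L-1)\E(\sqrt Y-\sqrt x)_+^2\big\}.
\]
At $x=t$ the braces are at most $(1+1/L)t$, by \eqref{e:sq}. Fix a small $\delta>0$. If $x\le(1-2\delta)t$, then the event $Y>(1-\delta)t$ and \eqref{e:tail} show that the braces are at least $\delta^2te^{\delta L}/8\ge t$. Otherwise they exceed $(1-2\delta)t$. So $N_b\sim MK(1+t)$. The curve $N_s$ is $M$ times the curve $N_b$ for one carrier, for which $t=L$.

ii) The function $\tilde t$ is symmetric. It is convex, being a partial minimum of a jointly convex function. So it is smallest at $\bar w$ and largest at a vertex of the simplex, where it equals $L+1$. Now apply \eqref{e:sq} and i).

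\subsection{Proof of Propositions~\ref{p:block} and~\ref{p:std}}
Let $t=t(w)$ for block recovery and $t=L$ for standard recovery, and put $N_*=MK(1+t)$. By the preceding proof, $1-o(1)\le t\le L+1$, and it suffices to locate the transition at $N_*$. We may take $\varepsilon\le1/4$.

For equal rates $m_c=m$, we have $T=Kt/(m-K)$. In the standard case this holds because $\|Pg\|^2$ is exponential with mean $M^{-1}\sum_c\sigma_c^2=K/(m-K)$. By Proposition~\ref{p:main}, recovery succeeds for $Mm=(1+\varepsilon/2)N_*\le N$, and fails for $Mm=\min\{N,(1-\varepsilon/2)N_*\}$. Both rates are admissible, by \eqref{e:ass} and the bounds on $t$.

Given the number of pulses sent, hopping with equal rates is uniform hopping. That number is $(1+o(1))Mm$ in probability, and equals $N$ if $Mm=N$. Adding pulses preserves both being a minimizer and being the unique minimizer. The claims for a prescribed $N_t$ follow.

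\subsection{Proof of Proposition~\ref{p:design}}
Decrease $\gamma$ so that $\gamma\le\varepsilon$. The rates are then admissible, since $\varrho\sqrt{w_c}\le\sqrt{Mw_{\max}}=O(1)$. Put $w_c'=\sqrt{w_c}/\varrho$. Then $\sigma_c^2\le w_c'/(1+\varepsilon)$, and $w'_{\max}\le w_{\max}$ because $\varrho\sqrt{w_{\max}}\ge1$. By Proposition~\ref{p:app}~iii), $T\le t(w')/(1+\varepsilon)\to1/(1+\varepsilon)$. Proposition~\ref{p:main} applies.

\subsection{Proof of Proposition~\ref{p:wide}}
On carrier $c$, bin $q$ has Doppler factor $e^{j2\pi qn/N'}$, so bins $q$ and $q+N'$ give identical columns. There are $N-N'$ disjoint such pairs. The number of them inside $S$ has mean tending to infinity. Its variance is at most its mean, since the events are negatively correlated. So $S$ contains a pair $\{k,k'\}$ with probability tending to one.

For $a\in\C$, adding $a$ to $z_k(c)$ and $-a$ to $z_{k'}(c)$ changes no echo. To first order it changes $f$ by $\Re[\bar a(u_k(c)-u_{k'}(c))]$. Almost surely $u_k(c)\ne u_{k'}(c)$, so $f$ can be decreased.

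\begin{thebibliography}{99}
\bibitem{li} Y. Li, T. Huang, X. Xu, Y. Liu, and Y. C. Eldar, ``Phase transitions in frequency agile radar using compressed sensing,'' arXiv:2012.15089, 2020.
\bibitem{huang} T. Huang, Y. Liu, X. Xu, Y. C. Eldar, and X. Wang, ``Analysis of frequency agile radar via compressed sensing,'' arXiv:1808.09124, 2018.
\bibitem{wang} L. Wang, T. Huang, and Y. Liu, ``Theoretical analysis for extended target recovery in randomized stepped frequency radars,'' arXiv:1908.02929, 2019.
\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, 2014.
\bibitem{blm} M. Bayati, M. Lelarge, and A. Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, 2015.
\bibitem{ot} S. Oymak and J. A. Tropp, ``Universality laws for randomized dimension reduction, with applications,'' \emph{Inf. Inference}, 2018.
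\bibitem{dsl} R. Dudeja, S. Sen, and Y. M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' arXiv:2208.02753, 2022.
\bibitem{chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{owj} G. Obozinski, M. J. Wainwright, and M. I. Jordan, ``Support union recovery in high-dimensional multivariate regression,'' \emph{Ann. Statist.}, 2011.
\bibitem{wlx} W. Wang, Y. Liang, and E. P. Xing, ``Sharp threshold for multivariate multi-response linear regression via block regularized Lasso,'' arXiv:1307.7993, 2013.
\bibitem{gmh} R. Ghane, V. Malik, and B. Hassibi, ``A convex Gaussian min-max theorem for matrix variables,'' arXiv:2612.44434.
\bibitem{er} Y. C. Eldar and H. Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' \emph{IEEE Trans. Inf. Theory}, 2010.
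\bibitem{park} J. Y. Park, H. L. Yap, C. J. Rozell, and M. B. Wakin, ``Concentration of measure for block diagonal matrices with applications to compressive signal processing,'' \emph{IEEE Trans. Signal Process.}, 2011.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{bz} Z. Bai and W. Zhou, ``Large sample covariance matrices without independence structures in columns,'' \emph{Statist. Sinica}, 2008.
\bibitem{bblm} S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, ``Moment inequalities for functions of independent random variables,'' \emph{Ann. Probab.}, 2005.
\bibitem{men} S. Mendelson, ``Learning without concentration,'' \emph{J. ACM}, 2015.
\bibitem{crt} E. J. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, 2006.
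\bibitem{gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{J. Risk}, 2000.
\end{thebibliography}
\end{document}
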